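# Cone-convex polynomial programs without exact conic reformulations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the feasible set of a cone-convex polynomial program can be rewritten, with auxiliary variables, using scalar convex polynomial inequalities, linear matrix inequalities and low-dimensional cones. The ordering cone is proper, and all cones are assumed definable in the real exponential field, as semialgebraic, power and exponential cones are. Without matrix inequalities, and with cones of dimension at most four, such a reformulation always exists if and only if the ordering cone is polyhedral. If the extreme rays of its dual form a set of dimension $\kappa\ge 272$, some quartic constraint has no such reformulation even when matrix inequalities of any size are allowed. For large $\kappa$ this persists when cones of dimension up to a small constant times $\kappa$ are admitted. For the second-order cone of dimension 274 we give an explicit feasible set for which no hierarchy of semidefinite outer approximations converges finitely for all linear objectives.

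*Keywords:* Cone-convex polynomial program; Exact conic reformulation; Second-order cone; Semidefinite representation

## 1. Introduction

The subject of this paper is the problem

$$\inf_{x\in\mathbb R^n}\{f(x)\mid G(x)\in -K\},\tag{P}$$

where $f$ is a convex polynomial and $K\subset\mathbb R^m$ is a proper cone (closed, convex, pointed and with nonempty interior). The polynomial map $G:\mathbb R^n\to\mathbb R^m$ is $K$-convex, which means that $\langle\lambda,G\rangle$ is convex for each $\lambda$ in the dual cone $K^*$. Ordinary convex polynomial programs, $p$th-order cone convex programs and convex matrix polynomial programs all have this form. We work with the epigraph

$$E(G):=\{(x,y)\in\mathbb R^n\times\mathbb R^m\mid G(x)-y\in -K\},$$

which is itself the feasible set of a strictly feasible problem of type (P).

Chuong and Jeyakumar [5] approximated (P) by a hierarchy of conic linear programs built from $K^*$ and semidefinite cones. They proved asymptotic convergence for feasible problems with coercive $f$, and finite convergence under a further condition. For $K$-SOS-convex data, a single relaxation is exact under a qualification condition [13]. It is natural to ask whether some single conic linear program, perhaps of a quite different kind, can always describe the feasible set.

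The known positive answers need more than convexity. Helton and Nie [11] obtained semidefinite representations from SOS-convexity or curvature assumptions, and Nie [15] treated matrix polynomials that are SOS-convex or strictly convex. Scheiderer [21] obtained second-order cone representations of compact convex semialgebraic sets with Nash-smooth, positively curved boundary. In the other direction, some convex semialgebraic sets [20], and even some hyperbolicity cones [16], have no semidefinite representation. Those examples are not given by cone-convex polynomial constraints over a tractable cone.

We give a negative answer for a wide class of reformulations. For an integer $r\ge4$, an *$r$-lift* of a set $\Omega$ is a description

$$\Omega=\{\pi(u)\mid u\in\mathbb R^N,\ L_j(u)\in C_j,\ j=1,\dots,J\},\tag{1.1}$$

where $\pi$ and the $L_j$ are affine, and each $C_j$ is one of the following:

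* the epigraph of a convex polynomial, of any degree and in any number of variables;
* a definable closed convex cone in a space of dimension at most $r$;
* a positive semidefinite cone of any order, giving a linear matrix inequality (LMI).

Definability is recalled in Section 2. There is no bound on $N$ or $J$. Thus 4-lifts include all models built from linear, second-order, $p$th-order, power, exponential and semidefinite cones.

Let $K$ be definable, and let $\kappa$ be the dimension of the set of extreme rays of $K^*$, each ray counted as a point. Our main result, Theorem 4.4, has three parts.

1. If $\kappa\ge1$, some $K$-convex quadratic map has an epigraph with no LMI-free 4-lift. This characterizes the non-polyhedral cones.
2. If $\kappa\ge272$, some $K$-convex quartic map has an epigraph with no 4-lift.
3. If $\kappa$ is large, the quartic can be chosen so that there is no $r$-lift with $r\le c_0\kappa$, where $c_0>0$ is an absolute constant.

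In particular, no finite list of definable cones, added to all LMIs and all scalar convex polynomial inequalities, can express the quartic constraints that are convex with respect to second-order cones. Yet separation over these constraints needs only the values of $G$ and its derivative. When LMIs are allowed, we do not settle the range $1\le\kappa<272$.

For the three-dimensional second-order cone, part 1 is close to Fawzi's theorem [8] on the $3\times3$ semidefinite cone and its extension by Saunderson [18]. Our proofs use the factorization of slack functions [10], a limiting argument in the spirit of the semicontinuity of semidefinite rank [9], and Scheiderer's idea of expanding at a generic point [20]. They also use convex forms that are not sums of squares [3,19], which de Klerk and Laurent [6] applied to the Lasserre hierarchy. The main new step is a construction that places any convex quartic form in $\kappa$ variables in the limiting slack function of a $K$-convex map, whatever the shape of $K$.

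The paper is arranged as follows. Section 2 gives this construction. Section 3 derives necessary conditions for the existence of a lift. Section 4 proves the main theorem and applies it to $p$th-order cone programs, matrix programs, robust programs and finite convergence.

## 2. Cone-convex quartics with a prescribed limiting slack

We write $|\cdot|$ for Euclidean and Frobenius norms, and put

$$D_f(z,z'):=f(z)-f(z')-\langle\nabla f(z'),z-z'\rangle.$$

**Definability.** A set or map is *definable* if it is first-order definable, with real parameters, in $(\mathbb R,+,\cdot,\exp)$. This structure is o-minimal, and we use the following standard consequences [7].

* **(D1)** A point can be chosen definably from each member of a definable family of nonempty sets.
* **(D2)** A definable function of $\varepsilon>0$ that is bounded near $0$ has a limit as $\varepsilon\downarrow0$.
* **(D3)** A definable set is a finite disjoint union of definable $C^4$ manifolds. If $A\ne\emptyset$ is definable, then $\dim(\overline A\setminus A)<\dim A$.
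* **(D4)** A definable set with empty interior is nowhere dense and has measure zero. A definable map on an open set is $C^4$ outside the closure of such a set.

**The index of a cone.** Let $K$ be proper and definable. Fix $e\in\operatorname{int}K$, and let $\Delta:=\{\lambda\in K^*\mid\langle\lambda,e\rangle=1\}$, a compact base of $K^*$. Let $\Lambda$ be the closure of the set of extreme points of $\Delta$, and put

$$\kappa=\kappa(K):=\dim\Lambda .$$

Then $\kappa=0$ exactly when $K$ is polyhedral. In Sections 2 and 3 we assume $\kappa\ge1$.

**Lemma 2.1** (*Coordinates at a Curved Extreme Point*). *There are a point $\lambda_0\in\Lambda$ and affine maps $c:\mathbb R^m\to\mathbb R$ and $\theta:\mathbb R^m\to\mathbb R^\kappa$, both vanishing at $\lambda_0$, with the following properties. The function $c$ is positive on $\Delta\setminus\{\lambda_0\}$. The map $\theta$ sends a neighbourhood of $\lambda_0$ in $\Lambda$ homeomorphically onto a neighbourhood of $0$. On that neighbourhood,*

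$$c=|\theta|^2+c_3(\theta)+O(|\theta|^4)\tag{2.1}$$

*for some cubic form $c_3$.*

**Proof.** Let $\Lambda_0$ consist of the points of $\Delta$ that are farthest from some point of $\mathbb R^m$. These are extreme points. If $\lambda_t$ is farthest from $-tv$, then $\langle v,\lambda_t\rangle\to\max_\Delta\langle v,\cdot\rangle$ as $t\to\infty$. Hence $\Delta=\operatorname{conv}\overline{\Lambda_0}$, and so $\overline{\Lambda_0}=\Lambda$.

By (D3), some nonempty relatively open subset of $\Lambda$ is a $C^4$ manifold of dimension $\kappa$. Choose $\lambda_0\in\Lambda_0$ in this subset, farthest from $b$, say. Then

$$c(\lambda):=2\langle\lambda_0-\lambda,\lambda_0-b\rangle\ge|\lambda-\lambda_0|^2\qquad(\lambda\in\Delta).$$

Orthogonal projection of $\lambda-\lambda_0$ onto the tangent space is a $C^4$ chart. In this chart $c$ has a minimum at the origin, with positive definite Hessian. A linear change of coordinates gives (2.1). $\square$

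**The model slack.** Let $q$ be a convex quartic form on $\mathbb R^\kappa$, possibly zero. The expression $\nabla^2q(w)[\theta,\theta]$ is biquadratic, so there is a self-adjoint operator $P$ on $\mathbb R^{\kappa\times\kappa}$ with

$$\langle\theta w^T,P(\theta w^T)\rangle=\tfrac12\nabla^2q(w)[\theta,\theta]\ge0 .$$

We always scale $q$ by a positive constant so that $Q:=I-P$ is positive definite, and write $|Y|_Q^2:=\langle Y,QY\rangle$. Put $n:=\kappa+\kappa^2$. For $x=(w,Y)$ and $x'=(w',Y')$ in $\mathbb R^\kappa\times\mathbb R^{\kappa\times\kappa}=\mathbb R^n$, define

$$T(x,x'):=q(w-w')+\big|Y-Y'-w'(w-w')^T\big|_Q^2 .\tag{2.2}$$

Let $X\subset\mathbb R^n$ be an open ball. A set $\Omega$ *realizes $T$ on $X$* if there are points $\xi_{\varepsilon,x}\in\Omega$ and affine functions $\ell_{\varepsilon,x'}$, nonnegative on $\Omega$, such that

$$\lim_{\varepsilon\downarrow0}\ell_{\varepsilon,x'}(\xi_{\varepsilon,x})=T(x,x')\qquad(x,x'\in X).$$

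Both families are required to be definable on $(0,\varepsilon_0)\times X$ for some $\varepsilon_0>0$.

**Theorem 2.2** (*Realization over an Arbitrary Cone*). *Let $K$ be proper and definable with $\kappa\ge1$, and let $q$ be as above. There is a $K$-convex polynomial map $G:\mathbb R^n\to\mathbb R^m$ with $G(0)=0$, of degree at most four, and at most two if $q=0$, with the following property. If*

$$U\cap\operatorname{int}E(G)\subset\Omega\subset E(G)\tag{2.3}$$

*for some neighbourhood $U$ of the origin, then $\Omega$ realizes $T$ on the open unit ball.*

**Proof.** Take $c,\theta,c_3$ from Lemma 2.1. Put $S:=-\frac16\nabla^2c_3(\theta)$, so that $S$ is linear in $\theta$ and $\theta^TS\theta=-c_3(\theta)$. Let $S$ act on matrices by left multiplication. For a constant $M\ge0$ to be chosen, set

$$a:=1+Mc,\qquad H:=aQ+S,\qquad V:=\theta w^T,$$

$$g_\lambda(w,Y):=a\,q(w)-\langle\theta,\nabla q(w)\rangle+c|w|^2+\langle Y,HY\rangle-2\langle Y,QV\rangle.\tag{2.4}$$

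This is affine in $\lambda$. Hence there is a polynomial map $G$ with $\langle\lambda,G\rangle=g_\lambda$ whenever $\langle\lambda,e\rangle=1$. It has the stated degree and vanishes at $0$.

*Step 1: $K$-convexity.* It suffices to make $g_\lambda$ convex for every $\lambda\in\Lambda$. Write $\equiv$ for equality up to an affine function of $(w,Y)$. Since $q$ is quartic,

$$a\,q(w-\theta/a)\equiv a\,q(w)-\langle\theta,\nabla q(w)\rangle+\langle V,PV\rangle/a .$$

If $H\succ0$, completing the square gives

$$g_\lambda\equiv a\,q(w-\theta/a)+\big|H^{1/2}(Y-H^{-1}QV)\big|^2+R_\lambda(w),\tag{2.5}$$

where

$$R_\lambda(w):=c|w|^2-\langle V,PV\rangle/a-\langle QV,H^{-1}QV\rangle.\tag{2.6}$$

The first two terms of (2.5) are convex. So we need $H\succ0$ and nonnegativity of the quadratic form $R_\lambda$.

From $aQ=H-S$ we get $QH^{-1}Q=Q/a-S/a^2+SH^{-1}S/a^2$. As $P+Q=I$, it follows that

$$R_\lambda(w)=\Big(c-\frac{|\theta|^2}{a}-\frac{c_3(\theta)}{a^2}\Big)|w|^2-\frac{\langle SV,H^{-1}SV\rangle}{a^2}.$$

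Near $\lambda_0$ we have $H\succeq Q/2$ for all $M\ge0$. By (2.1), there is therefore a constant $C\ge0$, independent of $M$, such that for each fixed $M$

$$R_\lambda(w)\ge\big((M-C)|\theta|^4-O(|\theta|^5)\big)|w|^2\qquad(\lambda\to\lambda_0,\ \lambda\in\Lambda).$$

For $M=C+1$, both requirements thus hold on a relatively open neighbourhood $\Lambda'$ of $\lambda_0$. They persist on $\Lambda'$ for larger $M$, because $H$ and the expression (2.6) increase with $M$.

On the compact set $\Lambda\setminus\Lambda'$, the function $c$ has a positive lower bound. As $M\to\infty$, we obtain $H\succ0$ there, and $R_\lambda(w)\to c$ uniformly for $|w|=1$. So a large $M$ makes $G$ $K$-convex. Fix such an $M$.

*Step 2: the limit.* Let $\lambda(\cdot)$ be the local inverse of $\theta$ on $\Lambda$, and put $\delta_\varepsilon(w,Y):=(\varepsilon w,\varepsilon^2Y)$. By (2.1) and (2.4), the polynomials $\varepsilon^{-4}g_{\lambda(\varepsilon w')}\circ\delta_\varepsilon$ converge coefficientwise to

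$$\begin{aligned}g^0_{w'}(w,Y)&:=q(w)-\langle w',\nabla q(w)\rangle+|w'|^2|w|^2+|Y|_Q^2-2\langle Y,Q(w'w^T)\rangle\\&\equiv q(w-w')+|Y-w'w^T|_Q^2 .\end{aligned}\tag{2.7}$$

Consequently $D_{g^0_{w'}}(x,x')=T(x,x')$. With $\lambda=\lambda(\varepsilon w')$, define

$$\xi_{\varepsilon,x}:=\big(\delta_\varepsilon x,\ G(\delta_\varepsilon x)+\varepsilon^5e\big),$$

$$\ell_{\varepsilon,x'}(z,y):=\varepsilon^{-4}\big[\langle\lambda,y\rangle-g_\lambda(\delta_\varepsilon x')-\langle\nabla g_\lambda(\delta_\varepsilon x'),z-\delta_\varepsilon x'\rangle\big].$$

The points lie in $\operatorname{int}E(G)$ and tend to $0$ uniformly for $|x|<1$. The affine functions are nonnegative on $E(G)$, since $g_\lambda$ is convex. Finally,

$$\ell_{\varepsilon,x'}(\xi_{\varepsilon,x})=\varepsilon^{-4}D_{g_\lambda}(\delta_\varepsilon x,\delta_\varepsilon x')+\varepsilon\longrightarrow T(x,x').\qquad\square$$

**Example 2.3** (*The Second-Order Cone*). Let

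$$K=\{(\alpha,b,\beta)\in\mathbb R\times\mathbb R^\kappa\times\mathbb R\mid\alpha,\beta\ge0,\ 4\alpha\beta\ge|b|^2\},$$

a linear copy of the second-order cone of dimension $\kappa+2$. Its dual is the closed cone generated by the vectors $\lambda=(1,w',|w'|^2)$. Put

$$G(w,Y):=\big(q(w)+|Y|_Q^2,\ \ -\nabla q(w)-2(QY)w,\ \ |w|^2\big).\tag{2.8}$$

For these vectors $\langle\lambda,G\rangle=g^0_{w'}$, so $G$ is $K$-convex by (2.7). Here no limit is needed. The affine function

$$\ell_{x'}(z,y):=\langle\lambda,y\rangle-g^0_{w'}(x')-\langle\nabla g^0_{w'}(x'),z-x'\rangle\tag{2.9}$$

is nonnegative on $E(G)$, and $\ell_{x'}(x,G(x))=T(x,x')$.

## 3. Necessary conditions for the existence of a lift

We begin with a property of scalar convex polynomials. It is related to the quasi-metric on convex hypersurfaces of finite type studied in [4].

**Lemma 3.1** (*A Metric for a Convex Polynomial*). *For every convex polynomial $f$ there are a pseudometric $\rho$ and a constant $C$ such that $\rho\le\sqrt{D_f}\le C\rho$.*

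**Proof.** Let $\rho(z,z')$ be the infimum of

$$\sum_i\min\{D_f(z_{i+1},z_i),D_f(z_i,z_{i+1})\}^{1/2}\tag{3.1}$$

over finite chains $z'=z_0,\dots,z_k=z$. This is a pseudometric, and $\rho\le\sqrt{D_f}$.

Fix a chain. Choose $j$ maximizing $D_f(z_j,z_0)$, call the maximum $\delta$, and put $v:=z_j-z_0$. For $\zeta$ in the convex hull of the chain, the polynomial

$$(\alpha,\beta)\mapsto D_f\big(z_0+\alpha(\zeta-z_0)+\beta v,\ z_0\big)$$

takes values in $[0,\delta]$ on the standard triangle. Equivalence of norms on polynomials of bounded degree gives $\nabla^2f(\zeta)[v,v]\le C_1\delta$.

Put $v_i:=z_{i+1}-z_i$ and $\phi_i(t):=\nabla^2f(z_i+tv_i)[v_i,v_i]\ge0$. By convexity and the Cauchy–Schwarz inequality,

$$\delta\le\langle\nabla f(z_j)-\nabla f(z_0),v\rangle=\sum_{i<j}\int_0^1\nabla^2f(z_i+tv_i)[v_i,v]\,dt\le\sqrt{C_1\delta}\,\sum_i\Big(\int_0^1\phi_i\Big)^{1/2}.$$

The two divergences in (3.1) equal $\int_0^1(1-t)\phi_i$ and $\int_0^1t\phi_i$. By equivalence of norms again, each is at least $C_2^{-1}\int_0^1\phi_i$. Hence $\sqrt\delta$ is at most $\sqrt{C_1C_2}$ times the sum (3.1). Since $D_f(z,z')\le\delta$, the claim follows. $\square$

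**Kernels.** A *kernel* is a real function on $X\times X$. It has rank at most $r$ if it equals $\langle\alpha(x),\beta(x')\rangle$ for some maps $\alpha,\beta:X\to\mathbb R^r$. Equivalently, all its minors of order $r+1$ vanish, so rank bounds survive pointwise limits. If the kernel is definable, then $\alpha$ and $\beta$ can be taken definable, by using linear combinations of finitely many columns and rows.

**Lemma 3.2** (*Decomposition of the Limiting Slack*). *Suppose that a set with an $r$-lift realizes $T$ on $X$. Then*

$$T=\sum_i\tau_i^2+\sum_js_j,\tag{3.2}$$

*where the sums are finite, all $\tau_i$ and $s_j$ are definable kernels of finite rank, and $s_j\ge0$. Each $s_j$ either has rank at most $r$ or is a pointwise limit*

$$s_j(x,x')=\lim_{\varepsilon\downarrow0}\mu_\varepsilon(x')\,D_f\big(z_\varepsilon(x),z'_\varepsilon(x')\big),\tag{3.3}$$

*with $f$ a convex polynomial and with $\mu\ge0$, $z$, $z'$ definable. If the lift has no LMI, no $\tau_i$ occurs.*

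**Proof.** Let $\mathcal F$ be the set of feasible $u$ in (1.1), and let $F_j$ be the smallest face of $C_j$ containing $L_j(\mathcal F)$. A relative interior point of $\mathcal F$ is mapped into the relative interior of every $F_j$. By Fenchel duality [17, Section 31], each affine function $\ell$ that is nonnegative on $\Omega$ therefore satisfies

$$\ell\circ\pi=\sum_j\ell_j\circ L_j,$$

with $\ell_j$ affine and nonnegative on $F_j$. There are three cases.

If $C_j$ is a cone of dimension at most $r$, then $\ell_j$ is a nonnegative constant plus a linear function that is nonnegative on $F_j$.

If $C_j$ is a semidefinite cone, then on $F_j$ we have $\ell_j(A)=\beta+|B^{1/2}A^{1/2}|^2$, with $\beta\ge0$ and $B\succeq0$.

If $C_j$ is the epigraph of $f$, a proper face lies in the graph of $f$. A polynomial that is affine on a convex set is affine on its affine hull. Such a face is therefore an affine subspace, and $\ell_j$ is constant on it. If instead $F_j=C_j$, we use the fact that a convex polynomial bounded below attains its infimum [2]. It gives

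$$\ell_j(z,t)=\beta+\mu\,(t-f(z))+\mu D_f(z,z')$$

for some $\beta,\mu\ge0$ and some $z'$.

By (D1), choose these data definably for $\ell=\ell_{\varepsilon,x'}$, and choose a preimage of $\xi_{\varepsilon,x}$ in $\mathcal F$ definably. Then $\ell_{\varepsilon,x'}(\xi_{\varepsilon,x})$ is a finite sum of nonnegative kernels of rank at most $r$, kernels of the kind appearing in (3.3), and squares of entries of the products $B^{1/2}A^{1/2}$. These kernels and entries have ranks bounded independently of $\varepsilon$.

All summands are nonnegative and their sum converges. So each kernel and each entry is pointwise bounded as $\varepsilon\downarrow0$, and converges by (D2). The limits give (3.2). $\square$

**Theorem 3.3** (*Obstruction to Lifts*). *Suppose that a set with an $r$-lift realizes $T$ on some open ball.*

(i) *The form $q$ is a sum of squares plus finitely many nonnegative quartic forms, each depending on at most $r$ linear forms.*

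(ii) *If $r=4$, then $q$ is a sum of squares and the lift contains an LMI.*

**Proof.** We use (3.2). Note that $0\le s_j\le T$ and $T(x,x)=0$.

*Step 1: the weights in (3.3).* Let $s$ be of type (3.3). With $\rho$ from Lemma 3.1, put $d_\varepsilon(x,x'):=\rho(z_\varepsilon(x),z_\varepsilon(x'))$. Since $s(x',x')=0$, we have $\sqrt{\mu_\varepsilon(x')}\,\rho(z_\varepsilon(x'),z'_\varepsilon(x'))\to0$. Hence

$$\limsup_{\varepsilon\downarrow0}\sqrt{\mu_\varepsilon(x')}\,d_\varepsilon(x,x')\le\sqrt{s(x,x')}\le C\liminf_{\varepsilon\downarrow0}\sqrt{\mu_\varepsilon(x')}\,d_\varepsilon(x,x').\tag{3.4}$$

Let $X^+$ be the definable set of those $x'$ for which $s(\cdot,x')$ is not identically zero. Given $x_1,x_2\in X^+$, pick $x$ with $s(x,x_1)>0$. Applying (3.4) to

$$d_\varepsilon(x,x_1)\le d_\varepsilon(x,x_2)+d_\varepsilon(x_1,x_2)$$

shows that $\mu_\varepsilon(x_2)/\mu_\varepsilon(x_1)$ is bounded as $\varepsilon\downarrow0$. If $X^+\ne\emptyset$, fix $x_*\in X^+$. Then

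$$\omega(x'):=\lim_{\varepsilon\downarrow0}\sqrt{\mu_\varepsilon(x_*)/\mu_\varepsilon(x')}$$

is a definable function from $X^+$ to $(0,\infty)$.

*Step 2: a generic point.* By (D4), we can choose $x_0=(w_0,Y_0)\in X$ with the following properties.

* The factors $\alpha,\beta$ of every kernel in (3.2) are $C^4$ near $x_0$, and each $\alpha$ has a Jacobian of constant rank there.
* For each kernel of type (3.3), either $x_0\notin X^+$, or $x_0$ is interior to $X^+$ and $\omega$ is continuous near $x_0$.

For $h\in\mathbb R^\kappa$, put

$$v_h:=(h,\ w_0h^T),\qquad b_h:=(0,\ \tfrac12hh^T),\qquad\gamma(t):=x_0+tv_h+t^2b_h .$$

Substitution in (2.2) gives

$$T(x_0+tv_h,x_0)=t^4q(h),\qquad T(\gamma(t),\gamma(t'))=(t-t')^4\big(q(h)+\tfrac14|hh^T|_Q^2\big).\tag{3.5}$$

Call $s=s_j$ *flat* if $s(\gamma(t),x_0)=o(t^4)$ for every $h$.

*Step 3: kernels of type (3.3) are flat.* This is clear if $x_0\notin X^+$. Otherwise, fix a small $t$ and put $x_i:=\gamma(it/k)$ for $0\le i\le k$. Multiply the triangle inequality for $d_\varepsilon$ along this chain by $\sqrt{\mu_\varepsilon(x_*)}$. By (3.4) and (3.5),

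$$\omega(x_0)\sqrt{s(\gamma(t),x_0)}\le C\sum_{i=0}^{k-1}\omega(x_i)\sqrt{T(x_{i+1},x_i)}=O(1/k).$$

Letting $k\to\infty$ gives $s(\gamma(t),x_0)=0$.

*Step 4: kernels $s_j$ of rank at most four are flat.* The function $\sigma(t,t'):=s_j(\gamma(t),\gamma(t'))$ is $C^4$ near $(0,0)$. It lies between $0$ and a multiple of $(t-t')^4$. Taylor's formula in $t$ at $t'$ gives

$$\varepsilon^{-4}\sigma(\varepsilon t,\varepsilon t')\longrightarrow\tfrac1{24}\partial_t^4\sigma(0,0)\,(t-t')^4 .$$

The limit has rank at most four, whereas $(t-t')^4$ has rank five. So $\partial_t^4\sigma(0,0)=0$, and $s_j$ is flat.

If $r=4$ and there is no LMI, every term of (3.2) is flat. This contradicts (3.5) for $h\ne0$, and proves the second assertion of (ii).

*Step 5: fourth-order terms.* Let $\phi\ge0$ be a $C^4$ function near a point $z_0$, with $\phi(z_0)=0$, and let $A:=\nabla^2\phi(z_0)\succeq0$. For $v\in\ker A$, nonnegativity forces $\nabla^3\phi(z_0)[v,v,v]=0$. For any $b$, Taylor's formula then gives

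$$\begin{aligned}\Psi_\phi(v,b)&:=\lim_{t\to0}t^{-4}\phi\big(z_0+tv+t^2b+o(t^2)\big)\\&=\tfrac12A[b,b]+\tfrac12\nabla^3\phi(z_0)[v,v,b]+\tfrac1{24}\nabla^4\phi(z_0)[v,v,v,v].\end{aligned}$$

This is nonnegative for all $b$, so $\nabla^3\phi(z_0)[v,v,\cdot]$ lies in the range of $A$. Completing the square in $b$ shows that

$$\psi_\phi(v):=\min_b\Psi_\phi(v,b)$$

is a nonnegative quartic form on $\ker A$, and that $\Psi_\phi(v,0)-\psi_\phi(v)$ is a sum of squares of quadratic forms.

Apply this to $\phi_j:=s_j(\cdot,x_0)$ at $x_0$. By (3.5), $v_h$ lies in the kernel of its Hessian. Also $\tau_i(x_0+tv_h,x_0)=O(t^2)$, so $t^{-2}\tau_i(x_0+tv_h,x_0)$ tends to a quadratic form in $h$. Evaluating (3.2) at $(x_0+tv_h,x_0)$, dividing by $t^4$ and letting $t\to0$, we find

$$q(h)=(\text{a sum of squares})+\sum_j\psi_{\phi_j}(v_h).\tag{3.6}$$

If $s_j$ is flat, then $\Psi_{\phi_j}(v_h,b_h)=0$, so its term in (3.6) vanishes. This completes the proof of (ii).

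Any other $s_j$ has rank at most $r$. By the constant rank theorem applied to its factor $\alpha$, we can write $\phi_j=\phi\circ\chi$ near $x_0$. Here $\chi$ is a $C^4$ submersion into $\mathbb R^{r'}$ with $r'\le r$, and $\phi\ge0$ is $C^4$. With derivatives taken at $x_0$,

$$\Psi_{\phi_j}(v,b)=\Psi_\phi\big(\chi'v,\ \chi'b+\tfrac12\chi''[v,v]\big).$$

As $\chi'$ is onto, $\psi_{\phi_j}(v_h)=\psi_\phi(\chi'v_h)$. This depends on at most $r$ linear forms in $h$, which proves (i). $\square$

## 4. Non-existence of exact conic reformulations

It remains to supply convex forms that violate the conclusions of Theorem 3.3.

**Lemma 4.1** (*Saunderson [19]*). *There is an explicit convex quartic form in 272 variables that is not a sum of squares.*

Large $r$ requires a stronger statement. Identify quartic forms with symmetric tensors, and let $\langle\cdot,\cdot\rangle$ be the entrywise inner product of tensors, so that $\langle\psi,\langle\xi,\cdot\rangle^4\rangle=\psi(\xi)$. Put $\|Z\|:=\max_{|v|=1}|Z(v)|$. By Banach's theorem [1], this is also the norm of $Z$ as a multilinear form. Below, $g$ is a standard Gaussian vector.

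**Lemma 4.2** (*A Bound for Nonnegative Quartics*). *If $\psi$ and $Z$ are quartic forms on $\mathbb R^r$ and $\psi\ge0$, then*

$$|\langle Z,\psi\rangle|\le3r\,\|Z\|\,\mathbb E\,\psi(g).$$

**Proof.** Let $\nu:=\max\{\langle Z,\psi\rangle\mid\|Z\|\le1\}$, and let $Z$ attain this maximum. The matrix $A_v:=|v|^2I-Z[v,v,\cdot,\cdot]$ satisfies $0\preceq A_v\preceq2|v|^2I$. Hence

$$v^T\Sigma v:=2|v|^2+\frac{g^TA_vg-\operatorname{tr}A_v}{r}$$

defines a positive semidefinite random matrix $\Sigma$. Given $g$, let $y$ be a centred Gaussian vector with covariance $\Sigma$, and put $\xi:=2g+y$. Then

$$\begin{aligned}\mathbb E\langle\xi,v\rangle^4&=48|v|^4+24\,\mathbb E\big[\langle g,v\rangle^2\,v^T\Sigma v\big]+3\,\mathbb E(v^T\Sigma v)^2\\&=\Big(108+\frac{48}r\Big)|v|^4-\frac{48}rZ(v)+\frac6{r^2}|A_v|^2 .\end{aligned}$$

The quartic form $v\mapsto|A_v|^2$ has norm at most $4r$, and $\langle\psi,|\cdot|^4\rangle=\frac13\mathbb E\psi(g)$. Pairing the identity with $\psi$ gives

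$$0\le\mathbb E\psi(\xi)\le52\,\mathbb E\psi(g)-\frac{48\nu}r+\frac{24\nu}r .$$

Thus $\nu\le3r\,\mathbb E\psi(g)$. $\square$

The next proof combines Blekherman's observation that forms near $|h|^4$ are convex [3] with a perturbation of moments of the kind used in [12].

**Lemma 4.3** (*Convex Forms That Do Not Split*). *There are absolute constants $c_0>0$ and $\kappa_0$ with the following property. For each $\kappa\ge\kappa_0$, some convex quartic form on $\mathbb R^\kappa$ is not a sum of squares plus nonnegative quartic forms that each depend on at most $c_0\kappa$ linear forms.*

**Proof.** Let $Z$ be the symmetrization of a 4-tensor with independent standard Gaussian entries. For an absolute constant $C$, with probability tending to one as $\kappa\to\infty$,

$$\|Z\|\le C\sqrt\kappa,\qquad|\langle Z,(h^TAh)^2\rangle|\le C\kappa|A|^2\ \text{ for all symmetric }A,\qquad\langle Z,Z\rangle\ge\kappa^4/C .$$

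The first bound is the usual net estimate on a product of four spheres. The second holds because each $\kappa^2\times\kappa^2$ flattening of the unsymmetrized tensor is a Gaussian matrix, of norm $O(\kappa)$; see [22, Section 4.4] for this bound and the net method. The third holds because $\langle Z,Z\rangle$ is chi-squared with $\binom{\kappa+3}4$ degrees of freedom.

Fix such a $Z$, and put

$$q(h):=|h|^4-\frac{Z(h)}{3C\sqrt\kappa},\qquad\mathcal L(\psi):=\mathbb E\psi(g)+\eta\langle Z,\psi\rangle,\qquad\eta:=18C^2\kappa^{-3/2}.$$

Take $\kappa$ so large that $\eta C\kappa\le1$. The Hessian of $|h|^4$ is at least $4|h|^2I$, while that of $Z$ has operator norm at most $12\|Z\||h|^2$. So $q$ is convex. Also $q\le\frac43|h|^4$ and $\mathbb E|g|^4\le3\kappa^2$, which gives

$$\mathcal L(q)\le4\kappa^2+\eta C\kappa^2-6\kappa^2<0 .$$

On the other hand, $\mathcal L\big((h^TAh)^2\big)\ge(2-\eta C\kappa)|A|^2\ge0$. If $\psi\ge0$ depends only on the orthogonal projection to a subspace of dimension $r$, then Lemma 4.2 on that subspace gives

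$$\mathcal L(\psi)\ge(1-54C^3r/\kappa)\,\mathbb E\psi(g).$$

So the claim holds with $c_0:=1/(54C^3)$. $\square$

**Theorem 4.4** (*Non-existence of Exact Reformulations*). *Let $K$ be a proper definable cone, and let $\kappa=\kappa(K)$.*

(i) *If $\kappa\ge1$, there is a $K$-convex polynomial map $G$ of degree at most two such that $E(G)$ has no LMI-free 4-lift.*

(ii) *If $\kappa\ge272$, there is a $K$-convex polynomial map $G$ of degree at most four such that $E(G)$ has no 4-lift. In particular, $E(G)$ is not semidefinite representable.*

(iii) *If $\kappa\ge\kappa_0$, there is a $K$-convex polynomial map $G$ of degree at most four such that $E(G)$ has no $r$-lift with $r\le c_0\kappa$. Here $c_0$ and $\kappa_0$ are the absolute constants of Lemma 4.3.*

*In each case $G$ has $\kappa+\kappa^2$ variables, and the conclusion holds for every set $\Omega$ satisfying (2.3).*

**Proof.** For (i), take $q=0$. For (ii), take the form of Lemma 4.1, regarded as a form in $\kappa$ variables. For (iii), take the form of Lemma 4.3. Positive scaling preserves the properties of these forms.

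Let $G$ be given by Theorem 2.2. Every $\Omega$ satisfying (2.3) realizes $T$. A lift of the stated kind would contradict Theorem 3.3(ii) in the first two cases, and Theorem 3.3(i) in the third. $\square$

Because the theorem covers all sets satisfying (2.3), intersecting $E(G)$ with a ball about the origin does not help. Nor does it help to ask only for the correct optimal value of every linear objective. A convex set with that property has closure $E(G)$, and so contains $\operatorname{int}E(G)$.

**Corollary 4.5** (*Characterization of Polyhedral Cones*). *For a proper cone $K$, the following are equivalent.*

(a) *$K$ is polyhedral.*

(b) *$E(G)$ has an LMI-free 4-lift for every $K$-convex polynomial map $G$.*

(c) *$E(G)$ has an LMI-free 4-lift for every $K$-convex polynomial map $G$ of degree at most two.*

**Proof.** If $\lambda_1,\dots,\lambda_k$ generate $K^*$, then $E(G)$ is given by the convex polynomial inequalities $\langle\lambda_i,G(x)-y\rangle\le0$. So (a) implies (b), which implies (c). Under (c), the choice $G=0$ shows that $K$ is definable. Theorem 4.4(i) then gives $\kappa=0$. $\square$

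**Corollary 4.6** (*$p$th-Order Cone and Matrix Programs*). *Let $K$ be a $p$th-order cone of dimension at least 274, with real $1<p<\infty$, or the positive semidefinite cone of order at least 273. Then some $K$-convex quartic map has an epigraph with no 4-lift, even if any number of copies of $K$ and $K^*$ are admitted among the sets $C_j$.*

**Proof.** The $p$th-order cone of dimension $m$ has $\kappa=m-2$. The semidefinite cone of order $k$ has $\kappa=k-1$. In both cases $K$ and $K^*$ have 4-lifts, so admitting them changes nothing. Indeed, $\|v\|_p\le t$ holds exactly when there are $t_i\ge0$ with $\sum_it_i=t$ and $|v_i|\le t_i^{1/p}t^{1-1/p}$, and the dual cone is of the same kind. Now apply Theorem 4.4(ii). $\square$

Exact semidefinite relaxations are known for classes of robust SOS-convex programs with ellipsoidal uncertainty [14]. For merely convex data, the robust feasible set need not be semidefinite representable.

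**Corollary 4.7** (*Robust Counterparts*). *Let $\mathcal U\subset\mathbb R^l$ be a definable compact convex set with nonempty interior, whose extreme points form a set of dimension at least 272. An example is the Euclidean ball in $\mathbb R^{273}$. Then there is a polynomial $F(z,u)$, affine in $u$ and convex of degree at most four in $z$ for each $u\in\mathcal U$, such that*

$$\{z\mid F(z,u)\le0\ \text{ for all }u\in\mathcal U\}$$

*has no 4-lift.*

**Proof.** Let $K^*$ be the cone generated by $\{1\}\times\mathcal U$, and take $G$ from Theorem 4.4(ii). With $F((x,y),u):=\langle(1,u),G(x)-y\rangle$, the displayed set is $E(G)$. $\square$

For the second-order cone we can also exclude finite convergence at a level that depends on the objective.

**Theorem 4.8** (*Failure of Finite Convergence for Every Hierarchy*). *Let $G$ be the map (2.8), with $\kappa=272$ and $q$ a scaled copy of the form in Lemma 4.1. Let $B$ be an open ball about the origin, and let $\Omega_1,\Omega_2,\dots$ be sets with 4-lifts, each containing $E(G)\cap B$. Then, for almost every $x'$ with $(x',G(x'))\in B$, the objective (2.9) satisfies*

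$$\inf_{\Omega_k}\ell_{x'}<0=\min_{E(G)\cap B}\ell_{x'}\qquad\text{for all }k.$$

**Proof.** The minimum is $0$, attained at $(x',G(x'))$. Let $X_k$ be the definable set of those $x'$ for which $(x',G(x'))\in B$ and $\ell_{x'}\ge0$ on $\Omega_k$.

If $X_k$ contained an open ball, then $\Omega_k$ would realize $T$ on it by Example 2.3, with families independent of $\varepsilon$. Theorem 3.3(ii) would make $q$ a sum of squares. Hence each $X_k$ has measure zero by (D4), and so does their union. $\square$

**Remark 4.9** (*Sharpness of the Degree and the Remaining Range*). A $K$-convex map of degree at most three has no cubic part, since convex polynomials cannot have degree three and $K^*$ spans $\mathbb R^m$. So $G(x)=\Phi(xx^T)+A(x)$, with $A$ affine and $\Phi$ a linear map sending positive semidefinite matrices into $K$. Then

$$E(G)=\Big\{(x,y)\ \Big|\ \exists W:\ \begin{pmatrix}1&x^T\\x&W\end{pmatrix}\succeq0,\ \ y-\Phi(W)-A(x)\in K\Big\}.$$

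Degree four in Theorem 4.4(ii) and (iii) is therefore the least possible whenever $K$ itself has a 4-lift.

We do not claim that 272 is optimal. The proof works for every $\kappa$ for which some convex quartic form in $\kappa$ variables is not a sum of squares.
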